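\documentclass[10pt]{llncs}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newenvironment{tab}{\begin{tabbing}
MMM\=aaa\=aaa\=aaa\=aaa\=\kill}{\end{tabbing}}
\newcommand{\V}[1]{\textsl{#1}}
\newcommand{\B}[1]{\textbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}[1]{\langle #1\rangle}
\begin{document}
\begin{center}
{\Large Deterministic partial mutual exclusion with linear waiting time,\\
up to an additive polylogarithmic term}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In partial mutual exclusion, every request for a critical section comes
with its own finite set of neighbours. When these sets have size
$\delta$, some request may have to wait for $\delta$ critical sections
and $\delta$ message delays. A randomized algorithm is known to match
this in expectation, but the published deterministic bounds in terms of
$\delta$ are at least quadratic. We give a deterministic, starvation free
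algorithm for infinitely many processes $1,2,\dots$, in which the $s$th
request of process $p$ waits $O(\delta+\log^2(2ps))$ units of time. A unit
is one critical section plus one message delay, and $\delta$ bounds all
neighbourhoods that have occurred in the system so far. The processes
have no clocks and do not know $\delta$. For a known finite number $n$ of
processes, a variation achieves $O(\delta+\log^3 n)$, however long the
system has run. We assume reliable processes, reliable asynchronous
messages of unrestricted size, and free local computation. The algorithms
are not first-come first-served. The main tool is an asynchronous
counterpart of weighted defective colouring.
\end{abstract}

\noindent Key words: Drinking philosophers; distributed algorithms;
waiting time; defective colouring; multiplicative weights

\section{Introduction}

Partial mutual exclusion, as formulated by Hesselink \cite{Hes11},
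extends the drinking philosophers of Chandy and Misra \cite{ChM84} to an
infinite set of processes without a fixed conflict graph. The processes
are the positive integers. At any moment, the environment may issue a
\emph{job} to an idle process, together with a finite set \V{nbh} of
other processes. The process must execute its critical section \V{CS}
once, and then becomes idle again. Two jobs \emph{conflict} if the
process of each belongs to the set \V{nbh} of the other. The safety
requirement is
\begin{tab}
\V{PMX}: \>\> conflicting jobs are never in \V{CS} at the same time.
\end{tab}

Let $\Gamma$ bound the duration of \V{CS}. Let $\Delta$ bound the time
needed to take an enabled step and deliver its messages. We put
$\tau=\Gamma+\Delta$. The \emph{waiting time} of a job runs from its
issue to its entry of \V{CS}. If $\delta+1$ mutually conflicting jobs
are issued together, they must be served one by one, with a message
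between any two of them. Neighbourhoods of size $\delta$ therefore force
a waiting time $\Omega(\delta\tau)$, see \cite{AwS90}.

Hesselink notes that his algorithm may be slow when many conflicting
processes are activated almost simultaneously, and he suspects that
other algorithms share this weakness. This touches an old gap. Since the
work of Awerbuch and Saks \cite{AwS90}, the best published deterministic
bounds in terms of $\delta$ have contained a term $\delta^2\Delta$.

We close this gap up to an additive polylogarithmic term. In our
algorithm, the $s$th job of process $p$ has waiting time
\[ O\big((\delta+\log^2(2ps))\,\tau\big), \]
where $\delta\geq1$ bounds the sizes of the neighbourhoods of all jobs
issued before this job enters \V{CS}. The additive term depends only on
the job's own name $(p,s)$. The number of other processes, their names,
and the pattern of their activations play no role. If there are only $n$
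processes and $n$ is known, a variation has waiting time
$O((\delta+\log^3n)\tau)$, independently of $s$. The first bound is
linear in $\delta$ for $\delta\geq\log^2(2ps)$, and the second one for
$\delta\geq\log^3n$. Logarithms are binary.

\subsection{Sketch of a solution}

We separate exclusion from timing. An inner protocol, called \B{spread},
runs a given command within time $O(K\tau)$ of being called. It does not
guarantee exclusion. Instead, given arbitrary weights on the pairs of
conflicting calls, it ensures that the pairs whose commands overlap
carry only a fraction $O(1/K)$ of the total weight.

An outer protocol lets every job go through rounds of length
$O(\sqrt\delta\,\tau)$. In a round, the job either tries to enter
\V{CS}, or stands back and supports neighbours that are trying. Every
job has an \emph{urgency}, from which the weights are derived. The
urgency is halved when many of the supported neighbours succeed, and
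doubled otherwise. The inner protocol keeps the sum of all urgencies
bounded. A job can therefore have only logarithmically more bad rounds
than good ones, and every good round uses up many neighbouring jobs.

\subsection{Restrictions}

An execution is a sequence of atomic steps, with finitely many steps in
every bounded period of time. Processes do not fail. They have no clocks
and do not know $\Gamma$ or $\Delta$. There are no lower bounds on
delays. Local computation is not charged, and the size of messages is
not restricted. A process communicates only with its neighbours and with
processes that have asked it something; in the variation for $n$
processes, this includes recent neighbours. Its memory is always finite,
but it contains unbounded counters.

We give up the constant number of messages per neighbour of
\cite{Hes11}, and we do not treat aborting. We also give up first-come
first-served. This is necessary: that order allows arbitrarily long
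chains of waiting jobs already for $\delta=2$, see
\cite[Section 2.5.3]{Hes12}.

\subsection{Overview and verification}

Section \ref{related} discusses earlier work, and Section \ref{records}
introduces the communication primitives. The algorithm is in Section
\ref{algorithm}. Section \ref{safety} proves \V{PMX} and the weight bound
of the inner protocol. Section \ref{liveness} proves the bounds on the
waiting time. The proofs do not depend on the cited results. They have
not been checked with a proof assistant.

\subsection{Related research}\label{related}

For fixed conflict graphs, Lynch \cite{Lyn81} obtained waiting times
independent of the size of the network, but exponential in local
parameters. Styer and Peterson \cite{StP88} reduced this to
$\delta^{O(\log\delta)}$. Awerbuch and Saks \cite{AwS90} treated
dynamically created jobs and obtained
$O(\delta\Gamma+\delta^2\Delta\log Z)$ for identifiers from a set of size
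$Z$. The later bounds of Choy and Singh \cite{ChS95} and Rhee
\cite{Rhe98} are also quadratic in $\delta$. Awerbuch, Cowen, and Smith
\cite{ACS94} reached expected time $O(\delta)$ with randomization. For
deterministic asynchronous algorithms with local communication, all
published worst-case bounds that we know are at least quadratic in
$\delta$ or at least linear in the number of processes. When $\delta$ is
very small compared with our additive term, the quadratic bounds remain
better than ours.

Several ingredients are borrowed. Our \B{door} is essentially the
asynchronous doorway of \cite{ChS95}. Counting down from a chosen
position goes back to the distributed queue of \cite{AwS90}. Recolouring
by polynomials is due to Linial \cite{Lin92}, with defective, weighted,
and asynchronous versions in \cite{Kuh09}, \cite{KaS18}, and
\cite{BFL24}, respectively. The urgencies are multiplicative weights in
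the sense of \cite{LiW94}.

The closest relative of \B{spread} is the weighted average defective
colouring of Ghaffari and Kuhn \cite[Lemma 2.3]{GhK21}. From that paper
we also take the idea of applying conditional expectations in stages,
while neglecting pairs of small total weight. There, all nodes start
together and share a round counter, so that a colour can serve as a time
slot. Our task is to do without any common time.

\subsection{Messages and records}\label{records}

Messages are reliable but need not arrive in order. Every query carries
a fresh tag, which is repeated in the answer. Idle processes also answer
queries.

A procedure call is \emph{active} until it returns. The \emph{record} of
a process consists of its set \V{nbh} and the variables of its active
calls. Two calls are \emph{rivals} if they are made at the same place of
the code by conflicting jobs. Conflicting jobs themselves are also called
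rivals. We use three primitives.

\B{post} sets a status variable in the caller's own record.

\B{look} asks all members of \V{nbh} for their records, in parallel. It
takes time $O(\tau)$, and each record is read at some moment during the
look. The caller \emph{sees} the rivals that are active when their
records are read.

\B{await} names finitely many rivals, and for each of them a condition
that stays true once it is true. The process of the rival answers as
soon as the condition holds or the rival has returned. An await ends
within time $O(\tau)$ after it has started and all answers have become
possible.

The local commands between two looks or awaits form one atomic step,
apart from \V{CS}. We write $[A]$ for 1 if $A$ holds, and for 0
otherwise.

\section{The Algorithm}\label{algorithm}

We first construct, for every power of two $D$, an algorithm $A_D$ for
jobs with $|\V{nbh}|\leq D^2$. It uses the number $K=C_0D$, where $C_0$
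is a sufficiently large constant power of two. Section \ref{classes}
removes the knowledge of $D$.

\subsection{A layered solution}\label{tools}

Both layers use two small procedures. The first one surrounds a command
$P$ by a doorway. Every call has its own variable $S$, which $P$ may use.
\begin{tab}
\> $\B{door}(P):$\\
\>\> \B{post} \V{waiting}; \B{look};
     \B{await} the return of all rivals seen \V{inside};\\
\>\> \B{post} \V{inside}; \B{look}; $S:=$ the set of all rivals seen;\\
\>\> $P$ .
\end{tab}

The second one is a local function $\B{recolour}(\ell,Q)$, where $Q$ is
a power of two. The caller $x$ has a colour below $2^\ell$, and it
considers some rivals, with known colours below $2^\ell$ and nonnegative
weights. Let $f_y$ be the polynomial over the field with $Q$ elements
whose coefficients are the binary digits of the colour of $y$. The
caller chooses a point $z$ that minimizes the weight of the considered
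rivals $y$ with $f_y\neq f_x$ and $f_y(z)=f_x(z)$. We say that it
\emph{ignores} these rivals. The result is the pair $(z,f_x(z))$, coded
as a number below $Q^2$.

\subsection{The outer protocol}\label{outer}

Figure \ref{figouter} gives the code of $A_D$ for the $s$th job of
process $p$. The initial urgency is $\omega=(ps)^{-2}$.

\begin{figure}[t]
\begin{tab}
11: \> compute a colour below $K^8$;\\
12: \> \B{look}; for every rival job seen in a round $i\geq1$,
       \B{await} its round $i+8D$;\\
    \> $U:=\omega$;\\
13: \> start the next round, without wards;\\
    \> $\B{door}(\ \B{spread}(\B{decide})$; \B{if} \V{joined} \B{then}
       $\B{spread}(\B{door}(\B{enter}))\ )$;\\
14: \> report to the sponsors whether \V{CS} was executed;
       if it was, return;\\
15: \> wait for the reports of all wards;\\
    \> \B{if} at least $D/2$ wards executed \V{CS}
       \B{then} $U:=U/2$ \B{else} $U:=2U$;\\
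    \> \B{goto} 13 .\\[1ex]
\> $\B{decide}:$\\
\>\> \B{post} \V{deciding}; \B{look};\\
\>\> $\V{Out}:=$ the rival rounds seen \V{deciding} or \V{joined};\\
\>\> \B{if} $|\V{Out}|\geq2D$ \B{then post} \V{declined} \B{else}\\
\>\>\> ask all members of \V{nbh} for a gift and wait for the answers;\\
\>\>\> $W:=U+{}$ the sum of the gifts; \B{post} \V{joined} .\\[1ex]
\> $\B{enter}:$ \B{if} $S\cap\V{Out}=\emptyset$ \B{then} \V{CS} .
\end{tab}
\caption{The outer protocol}\label{figouter}
\end{figure}

In line 11, the job starts with colour $2p$ at stage $\ell$, the least
integer with $\ell\geq8\log K$ and $2p<2^\ell$. As long as
$\ell>8\log K$, it looks and computes
$c=\B{recolour}(\ell,2^{\lfloor\ell/2\rfloor-1})$. Here it considers the
rivals seen with a colour for stage $\ell$, each with weight 1. It then
proceeds to stage $\ell-1$ with colour $2c+1<2^{\ell-1}$. All these
colours stay in its record.

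A \emph{round} is an execution of the lines 13--15. Starting a round is
an atomic step of its own. The rounds of a job are numbered
$1,2,\dots$, and the current number is always in the record. The round
itself, with its status and its variables $U$, $W$, \V{Out}, is visible
to rivals while its outer \B{door} is active. We identify the calls
within a round with that round. The set $S$ in \B{enter} belongs to the
innermost \B{door}. We write $U(x)$ for the urgency at the start of
round $x$.

A request for a gift is answered at once. Suppose that it comes from a
round $y$, and that the receiving process has a visible round $x$ that
is a rival of $y$ and has fewer than $D$ wards. Then the gift is
$U(x)/D$, round $y$ becomes a \emph{ward} of $x$, and $x$ becomes a
\emph{sponsor} of $y$. In all other cases the gift is 0.

Both calls of \B{spread} use the colour of line 11. They give a pair of
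rival rounds the respective weights
\begin{equation}\label{weights}
U(x)+U(y)\quad\mbox{and}\quad
W(x)\,[y\in\V{Out}(x)]+W(y)\,[x\in\V{Out}(y)].
\end{equation}

\subsection{The inner protocol}\label{inner}

A call of $\B{spread}(P)$ has a colour below $K^8$. We require that
rivals $x$, $y$ that are active at the same time have different colours.
They have a weight $w(x,y)=w(y,x)\geq0$, which either of them can compute
when it sees the other.

We use the constants
\[ r_j=4^{j^2},\qquad G_j=2^{j^2+1},\qquad H_j=2r_{j-1},\qquad
\eps_j=1/j^2, \]
and $Z_j=G_j+\sum_{i<j}(r_i+G_i)$. For $j\geq30$, they satisfy
\begin{align}
Z_j+2G_{j+1}+2&\leq H_j,\label{cH}\\
4H_{j-1}+2&\leq\eps_j\,r_{j-1},\label{cmass}\\
4\,(16j^2+1)\,2^{-5j}&\leq\eps_j\,r_{j-1}/r_j,\label{cclash}\\
G_{j-1}+r_j/G_j+2^{15j}&\leq G_j.\label{cpace}
\end{align}
We take $C_0\geq r_{30}$, and let $J$ be the least number with
$r_J\geq K$. A call of $\B{spread}(P)$ sets $c_J$ to its colour and
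executes $\B{level}(J)$ of Figure \ref{figinner}. Rivals see each other
at all levels, but every level has a separate \B{gate}.

\begin{figure}[t]
\begin{tab}
\> $\B{level}(29):\ P$ .\\[1ex]
\> $\B{level}(j)$, for $j\geq30$ :\\
21: \>\> \B{look}; $c_{j-1}:=\B{recolour}(16j^2,r_j^2)$;
         $g_j:=\B{recolour}(16j^2,2^{5j})$;\\
22: \>\> $\B{gate}(\ \B{post}$ \V{choosing}; \B{look};
         $\V{pos}_j:=$ a position of least cost $)$;\\
23: \>\> \B{while} $\V{pos}_j>0$ \B{do}\\
\>\>\> \B{look}; \B{await} that all rivals seen \V{choosing} at level $j$
       have chosen;\\
\>\>\> \B{look}; \B{await} the spacing conditions; \B{tick} \B{od};\\
24: \>\> $\B{level}(j-1)$ .\\[1ex]
\> $\B{gate}(R):\ \B{door}($\\
\>\> \B{loop} \B{post} \V{trying}; \B{look};
     $Y:=$ the rivals seen \V{closed};\\
\>\>\> \B{if} $w_j(Y)\leq2^{-5j}\,w_j(S)$ \B{then exit loop};\\
\>\>\> \B{post} \V{withdrawn}; \B{await} the return of all members of $Y$
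       \B{endloop};\\
\>\> \B{post} \V{closed}; \B{look};\\
\>\> \B{await} the end of the attempts seen of rivals with smaller $g_j$;\\
\>\> $R\ )$ .
\end{tab}
\caption{The inner protocol}\label{figinner}
\end{figure}

At level $j$, a pair has the weight $w_j(x,y)$. This is $w(x,y)$ if
$c_i(x)\neq c_i(y)$ for all $i\geq j$, and 0 otherwise. For a set $Y$ of
rivals, $w_j(Y)$ is the sum of their weights with the caller. Both
recolourings in line 21 start from the colours $c_j$. They consider the
rivals that are seen to have entered level $j$, with the weights $w_j$.
Note that $c_j<2^{16j^2}$ at every level, because $K^8\leq r_J^8$ and
$8j^2\leq16(j-1)^2$.

In \B{gate}, an \emph{attempt} lasts from posting \V{trying} until
posting \V{withdrawn} or returning. We say that the caller
\emph{ignores} the members of its last set $Y$.

A \B{tick} at level $j$ subtracts 1 from all positions $\V{pos}_i$ with
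$i\geq j$. If $\V{pos}_j$ becomes 0, the same atomic step subtracts a
further $G_{j-1}$ from all of them and enters level $j-1$. The positions
of the higher levels thus go on decreasing below zero.

The \emph{spacing conditions} come from the second look in line 23.
Suppose that $x$, at position $u_1$, sees a rival $y$ with
$\V{pos}_j(y)=v_1$, where $u_1-v_1\geq2G_j$. This \emph{observation}
constrains all remaining ticks of $x$ at this level. The tick from $u+1$
to $u$ must wait until $y$ has returned or
\begin{equation}\label{spacing}
\V{pos}_j(y)\leq u-(u_1-v_1)+G_j.
\end{equation}

It remains to define the cost in line 22. Let $\pi_j(b)$ be the fraction
of the numbers $a\in\{1,\dots,r_j\}$ with $a+H_j\geq b$. This is a
nonincreasing function of $b$. It equals 1 for $b\leq H_j+1$ and 0 for
$b>r_j+H_j$. We put
\[ \kappa_{j+1}(a,b)=\begin{cases}
\pi_j(|a-b|-H_j)&\mbox{if }b\geq2,\\
[a\leq r_j+2H_j]&\mbox{if }b\leq1.\end{cases} \]
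A call $x$ chooses its position $a$ in $\{1,\dots,r_j\}$ if $j<J$, and in
$\{1,\dots,K\}$ if $j=J$. The cost of $a$ is
\begin{equation}\label{cost}
\sum_y w_j(x,y)\,\frac{\kappa_j(a,\V{pos}_j(y))}{r_{j-1}}
+(1+4\eps_j)\sum_y w_j(x,y)\,\frac{[a+H_j\geq\V{pos}_{j+1}(y)]}{r_j}\,,
\end{equation}
with the positions as read in the look of line 22. The first sum ranges
over the rivals that have a position for level $j$, of either sign. The
second sum ranges over the rivals with $\V{pos}_{j+1}>0$; it is empty for
$j=J$.

\subsection{Unknown neighbourhood sizes}\label{classes}

The complete algorithm uses independent instances $A_1,A_2,A_4,\dots$.
A job that uses $A_D$ is in \emph{class} $D$. A job starts in the least
class with $|\V{nbh}|\leq D^2$. In every instance, \V{CS} is replaced by
the \emph{final door}, which is shared by all classes:
\begin{tab}
\> $\B{door}($ \B{if} no member of $S$ has a higher class \B{then}
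\V{CS} $)$ .
\end{tab}
For $A_D$, passing the final door counts as executing \V{CS}. A job for
which the test fails is \emph{refused}. It then finishes $A_D$ and enters
class $2D$.

The $s$th job of process $p$ is \emph{mature} when its class is at least
$\log(2ps)$. When a job enters a class $D$, it first looks. For every
mature rival seen in a lower class, it awaits that this rival has ended
or has reached class $D$. Only then does it start $A_D$. This waiting is
needed only for starvation freedom in executions in which the
neighbourhoods grow without bound.

\subsection{Informal correctness arguments}

The position of a call estimates its remaining time. As a call waits
only for rivals that are roughly $G_j$ or more positions ahead, a chain
of waiting calls has length about $r_j/G_j$ at most. The estimate is
therefore accurate up to about $\sqrt{r_j}$. Smaller differences of
position cannot be maintained, and this is why the choice is repeated on
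ever finer scales.

The number of levels grows with $K$, so we cannot afford to lose a
constant factor per level. If a call avoided only the rivals that have
already chosen, each rival would make about $2r_{j-1}$ of its $r_j$
positions dangerous, and a factor 2 would be lost. The second sum in
(\ref{cost}) encourages a call to finish before its followers arrive.
This turns the dangerous interval into the triangle $\kappa_j$, whose
area is only about $r_{j-1}$.

\section{Verification of Safety}\label{safety}

The results of this section do not depend on any time bounds.

\subsection{Doors, colours, and gates}

\begin{lemma}\label{door}
Let $x$ and $y$ be rival calls of $\B{door}(P)$ that are inside at the
same moment. Then $y$ was called before $x$ posted \V{inside}. Hence, for
given $x$, every process has at most one such call $y$. If $x$ and $y$
execute $P$ at the same moment, then $y\in S(x)$.
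\end{lemma}

\begin{proof}
If $y$ is called after $x$ has posted \V{inside}, its first look finds
$x$ inside or returned. Then $y$ is not inside before $x$ has returned.
For the last assertion, observe that $y$ is active throughout the second
look of $x$.\qed
\end{proof}

\begin{lemma}\label{recolour}
In $\B{recolour}(\ell,Q)$, the ignored rivals carry at most a fraction
$\ell/Q$ of the weight considered. If $x$ considers $y$, and they have
different old colours and equal results, then $x$ ignores $y$.
\end{lemma}

\begin{proof}
Different polynomials of degree below $\ell$ agree in fewer than $\ell$
points. Averaging over $z$ gives the first assertion. Equal results mean
that $x$ and $y$ choose the same $z$ and that $f_x(z)=f_y(z)$.\qed
\end{proof}

This implies the requirement on the colours in Section \ref{inner}.
Consider two rival jobs of $A_D$ that are active together after line 11.
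At the highest stage they have in common, one of them has its starting
colour. Their colours differ there, because starting colours are even and
distinct while all other colours are odd. At every common stage
$\ell>8\log K$, the job that arrives last sees the other one. It ignores
nobody, since
$D^2\ell<2^{\ell/4}\,2^{\ell/4-2}\leq2^{\lfloor\ell/2\rfloor-1}$.
The colours therefore remain different.

\begin{lemma}\label{gate}
If two rival calls of $\B{gate}(R)$ with different colours $g_j$ execute
$R$ at the same moment, one of them ignores the other.
\end{lemma}

\begin{proof}
Let $g_j(y)<g_j(x)$. If the last attempt of $y$ had begun before $x$
posted \V{closed}, then $x$ would not start $R$ before $y$ has returned.
So this attempt begins later. Its first look sees $x$ closed, and $x$
belongs to the last set $Y$ of $y$.\qed
\end{proof}

\subsection{The proof of mutual exclusion}

\begin{theorem}\label{pmx}
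Every $A_D$, as well as the complete algorithm, satisfies \V{PMX}.
\end{theorem}

\begin{proof}
Suppose that rival rounds $x$ and $y$ of $A_D$ are both in \V{CS}. Both
have joined. Let $x$ be the one that posted \V{deciding} last. It saw $y$
deciding or joined, so that $y\in\V{Out}(x)$. Lemma \ref{door} gives
$y\in S(x)$ for the innermost door. This contradicts the test in
\B{enter}.

In the complete algorithm, this excludes rivals of the same class. If
rivals of different classes were both in \V{CS}, Lemma \ref{door} for the
final door would show that the lower one had been refused.\qed
\end{proof}

\subsection{Invariants of the countdown}

We now consider one instance of \B{spread}, in an execution with finitely
many calls, all of which return. The calls may start at arbitrary
moments.

\begin{lemma}\label{distance}
Suppose that, at some moment, rivals $x$ and $y$ satisfy
$\V{pos}_j(y)>0$ and $\theta=\V{pos}_j(y)-\V{pos}_j(x)>2G_j$. From then
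on, until $x$ returns, we have
\[ \V{pos}_j(x)\leq u-\theta+G_j+1 \]
whenever $y$ has a position $u>0$ at level $j$. The inequality also holds
with $u=0$ when $y$ enters level $j-1$.
\end{lemma}

\begin{proof}
Let $u_0$ be the position of $y$ at the given moment. For $u\geq u_0-1$,
the claim holds because positions never increase. If $u_0>1$, then $y$
makes a fresh observation of $x$ at position $u_0-1$. The difference
observed is at least $\theta-1\geq2G_j$. Condition (\ref{spacing}) then
gives the claim for smaller $u$.\qed
\end{proof}

Let $M_j$ be the set of the pairs of rivals that, at some moment, are
both active and have both entered level $j$. A pair \emph{clashes} at
level $j$ if its members are \V{choosing} at this level at the same
moment. For $j<J$, we say that $x$ \emph{sights} $y$ at $b$ if the look
in line 22 of level $j$ of $x$ reads $\V{pos}_{j+1}(y)=b>0$. We define
three functions of a pair $e$.
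\begin{itemize}
\item If one member chooses $a$ at level $j$ after reading that the other
has $\V{pos}_j=b$, then $\alpha_j(e)=\kappa_j(a,b)$. Otherwise
$\alpha_j(e)=0$.
\item If one member sights the other at $b$ and then chooses $a$, then
$\beta_j(e)=[a+H_j\geq b]$ and $\bar\beta_j(e)=\pi_j(b)$. Otherwise
$\beta_j(e)=\bar\beta_j(e)=[e\in M_j]$.
\end{itemize}
In both definitions, at most one member qualifies. In the first case it
is the last to choose at level $j$, and in the second case it is the
first to enter level $j$.

\begin{lemma}\label{kernel}
Let $30\leq j<J$. Every pair $e$ satisfies $[e\in M_j]\leq\beta_j(e)$. If
$e$ does not clash at level $j+1$, then
$\bar\beta_j(e)\leq\alpha_{j+1}(e)$.
\end{lemma}

\begin{proof}
We write $G=G_{j+1}$ and $H=H_j$. Positions refer to level $j+1$. The
position of a call is at least $-G_j$ until it has chosen at level $j$.
If it chooses $a$ there, its position never drops below $-(a+Z_j)$.

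For the first assertion, let $x$ sight $y$ at $b>a+H$, where $a$ is the
choice of $x$. Lemma \ref{distance} applies with $\theta\geq b$. If $y$
entered level $j$ before the return of $x$, the position of $x$ would be
at most $-b+G+1$. By (\ref{cH}), this is below $-(a+Z_j)$. Hence
$e\notin M_j$.

For the second assertion, let $e=\{x,y\}$, where $x$ has chosen at level
$j+1$ before $y$ starts choosing there. Let $y$ take position $a$ at
moment $t$. If $x$ has returned by then, there is no sighting and
$e\notin M_j$, so that $\bar\beta_j(e)=0$. Otherwise, $y$ has read a
position $b$ of $x$, and $\alpha_{j+1}(e)=\kappa_{j+1}(a,b)$. We may
assume that this number is less than 1.

First assume $b\geq2$. Then $|a-b|>2H$. An iteration of line 23 that $x$
starts after $y$ has read $b$ cannot tick before $t$, because of its
first await. So $x$ has position $b$ or $b-1$ at $t$. Both positions are
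thus positive, and they differ by some $\theta\geq|a-b|-1$. We apply
Lemma \ref{distance}. Until the member with the lower position has chosen
at level $j$, the other member keeps a position of at least
\[ \theta-G-1-G_j\ \geq\ |a-b|-H\ >\ 0. \]
It is therefore sighted at such a position, and
$\bar\beta_j(e)\leq\pi_j(|a-b|-H)$.

Now assume $b\leq1$. Then $a>r_j+2H$. Lemma \ref{distance} applies at $t$
with $\theta\geq a-1$. As $-\theta+G+1<-(r_j+Z_j)$, call $x$ returns
before $y$ enters level $j$. Hence $e\notin M_j$, and $y$ does not sight
$x$. If $x$ sights $y$, it does so at a position of at least
$\theta-G-1-G_j\geq a-H>r_j+H$, where $\pi_j$ vanishes. In all cases,
$\bar\beta_j(e)=0$.\qed
\end{proof}

\subsection{The weight of the collisions}

Two rival calls of $\B{spread}(P)$ \emph{collide} if they execute $P$ at
the same moment. Put $\eta=1/(2J^2)$. A \emph{discount} gives every call
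a number $\varphi(x)\geq0$ such that
$\varphi(x)\leq(1+\eta)\varphi(y)$ whenever $x$ and $y$ are rivals that
are active together. For a pair $e=\{x,y\}$, we put
$\varphi(e)=\min(\varphi(x),\varphi(y))$. Discounts occur only in the
analysis. Outside Section \ref{finite}, the case $\varphi=1$ suffices.

\begin{theorem}\label{spread}
There is an absolute constant $C$ with the following property. Let
$K\geq r_{30}$. Consider an execution with finitely many calls of
\B{spread}, which all return and have colours and weights as required in
Section \ref{inner}. Then every discount $\varphi$ satisfies
\[ \sum_{e\ \mathrm{collides}}\varphi(e)\,w(e)\ \leq\
\frac CK\sum_{e\in M_J}\varphi(e)\,w(e). \]
\end{theorem}

\begin{proof}
For a function $f$ of pairs, put
$\tot f_j=\sum_e\varphi(e)w_j(e)f(e)$. Let $N_j=\tot{[e\in M_j]}_j$. The
sum on the right of the theorem is $N_J$.

Each call $x$ will give us an inequality between two nonnegative sums
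over rivals it has seen. We multiply it by $\varphi(x)$ and add over all
$x$. As $\varphi(e)\leq\varphi(x)\leq(1+\eta)\varphi(e)$, we may replace
$\varphi(x)$ by $\varphi(e)$ at the price of a factor $1+\eta$. In
particular, suppose that every call ignores at most a fraction $\gamma$
of the $w_j$-weight of its pairs in $M_j$. Then the ignored pairs have
discounted weight at most $2(1+\eta)\gamma N_j\leq4\gamma N_j$.

Let $X_j=\tot{[e\mbox{ clashes at level }j]}_j$. In a clashing pair, the
member that entered level $j$ last has considered the other in line 21.
If the pair has $w_j>0$, Lemmas \ref{recolour} and \ref{gate} show that
it is ignored in the computation of $g_j$ or in the gate. With
(\ref{cclash}), we get
\begin{equation}\label{clash}
X_j/r_{j-1}\ \leq\ \eps_jN_j/r_j.
\end{equation}

Next, we estimate the average cost of a position. As a function of the
integer $d$, the value $\pi_j(|d|-H_j)$ equals 1 in $4H_j+3$ points, and
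each of its two tails has sum $(r_j-1)/2$. By (\ref{cmass}), it follows
for every $b$ that
\begin{equation}\label{mass}
\sum_{a\geq1}\kappa_j(a,b)\ \leq\ r_{j-1}+4H_{j-1}+2\ \leq\
(1+\eps_j)\,r_{j-1}.
\end{equation}
Let $j<J$. The least cost (\ref{cost}) is at most the average cost over
$a\in\{1,\dots,r_j\}$. We add these inequalities over all calls, and
include on both sides the pairs without a sighting, for which
$\beta_j=\bar\beta_j$. This gives
\[ \frac{\tot{\alpha_j}_j}{r_{j-1}}+(1+4\eps_j)\frac{\tot{\beta_j}_j}{r_j}
\leq(1+\eta)\left((1+\eps_j)\frac{N_j}{r_j}
+(1+4\eps_j)\frac{\tot{\bar\beta_j}_j}{r_j}\right). \]
Put $F_j=(\tot{\alpha_j}_j+X_j)/r_{j-1}$. As $w_j\leq w_{j+1}$ and
$\bar\beta_j\leq1$, Lemma \ref{kernel} gives $N_j\leq\tot{\beta_j}_j$ and
$\tot{\bar\beta_j}_j/r_j\leq F_{j+1}$. From $\eta\leq\eps_j/2$, we get
$(1+\eta)(1+\eps_j)\leq1+2\eps_j$. Adding (\ref{clash}), we obtain
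\begin{equation}\label{telescope}
F_j+\eps_jN_j/r_j\ \leq\ (1+9\eps_j)\,F_{j+1}.
\end{equation}
At level $J$, the same averaging over $\{1,\dots,K\}$ gives
$F_J\leq4N_J/K$. The product of the numbers $1+9\eps_j$ converges. There
is therefore an absolute constant $C_1\geq1$ with
\begin{equation}\label{Nj}
N_j\ \leq\ C_1\,j^2\,r_j\,N_J/K\qquad(30\leq j\leq J),
\end{equation}
where the case $j=J$ follows from $K\leq r_J$.

Finally, a colliding pair $e$ belongs to all sets $M_j$. Either
$w_{30}(e)=w(e)$, or there is a level $j>30$ such that its members have
different colours $c_i$ for all $i\geq j$ and equal colours $c_{j-1}$. In
the second case, the pair is ignored in the computation of $c_{j-1}$. The
sum on the left of the theorem is thus at most
$N_{30}+\sum_j64j^2N_j/r_j^2$. The result follows from (\ref{Nj}),
because $\sum_jj^4/r_j$ converges.\qed
\end{proof}

We now fix the power of two $C_0$ such that $C_0\geq\max(r_{30},620\,C)$.

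\section{Liveness}\label{liveness}

This section proves the two main results.

\begin{theorem}\label{main}
The complete algorithm is starvation free. Let $x$ be the $s$th job of
process $p$, and let $\delta\geq1$ bound $|\V{nbh}|$ for all jobs issued
before $x$ enters \V{CS}. Then the waiting time of $x$ is
$O((\delta+\sqrt\delta\,\log(2ps))\,\tau)$, and hence
$O((\delta+\log^2(2ps))\,\tau)$.
\end{theorem}

\begin{theorem}\label{mainfinite}
For every $n\geq2$, there is a deterministic algorithm for the processes
$1,\dots,n$ that satisfies \V{PMX}, and in which every job has waiting
time $O((\delta+\log^3n)\,\tau)$, with $\delta$ as in Theorem \ref{main}.
\end{theorem}

All constants are absolute. Sections \ref{progressgate} and
\ref{progresscount} bound the duration of a round. Section \ref{urgency}
provides the means to bound the number of rounds.

\subsection{Progress at doors and gates}\label{progressgate}

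If $P$ always takes time at most $T$, a call of $\B{door}(P)$ is inside
for at most $T+O(\tau)$. It waits only once, for calls that are already
inside. Its total duration is therefore $2T+O(\tau)$. In particular, the
final door, \B{decide}, and $\B{door}(\B{enter})$ take time $O(\tau)$.

Consider the gate of level $j$. An attempt with colour $g$ lasts
$O((g+1)\tau)$. This follows by induction on $g$, because it waits only
for attempts with smaller colours that started at most $O(\tau)$ after
its own start. As $g<2^{10j}$, every iteration of the loop takes
$O(2^{10j}\tau)$. The sets $Y$ of successive iterations are disjoint, and
they are contained in $S$ by Lemma \ref{door}. A call therefore withdraws
fewer than $2^{5j}$ times. Hence the lines 21 and 22 take time
$O(2^{15j}\tau)$.

\subsection{Progress in the countdown}\label{progresscount}

Let $P$ take time $O(\tau)$. A call is \V{choosing} only during one look.
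We can therefore fix $\sigma=O(\tau)$ with three properties. Command $P$
takes at most $\sigma$. The lines 21 and 22 take at most $2^{15j}\sigma$.
An iteration of line 23 ends within $\sigma$ after it has started and
its spacing conditions hold. In the last property, we may disregard the
conditions that already held when the observation was made.

The \emph{progress} of a call is the total amount subtracted by its
ticks, including the extra amounts $G_{j-1}$.

\begin{lemma}\label{pace}
If a call has entered level $j$ at or before time $t$, then, for every
integer $m\geq0$, it has returned or made further progress at least $m$
by time $t+(m+G_j)\sigma$.
\end{lemma}

\begin{proof}
We use induction on $j$. The case $j=29$ is clear. Let $j\geq30$, and put
$G=G_j$ and
\[ E(v)=G_{j-1}+\max(0,\lceil v/G\rceil). \]
By (\ref{cpace}), we have $E(v)+2^{15j}\leq G$ for $v\leq r_j$. It
therefore suffices to prove:
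\begin{quote}
$(*)$ A call $x$ with $\V{pos}_j=v$ at time $t$ has returned or made
further progress at least $m$ by time $t+(m+E(v))\sigma$.
\end{quote}
For $v\leq0$, this is the induction hypothesis for $j-1$. For $v>0$, we
use induction on $v$, and for fixed $v$ on $m$. The case $m=0$ is
trivial.

Let $1\leq m\leq v$, and put $u=v-m$. By induction, $x$ has reached
position $u+1$ by the time $t'=t+(m-1+E(v))\sigma$. We show that the
spacing conditions for the tick to $u$ hold by time $t'$. Consider an
observation of a rival $y$, with positions $u_1$ and $v_1$.

First assume $u_1>v$. The observation has constrained the tick of $x$ to
$v$. At time $t$, therefore, $y$ has returned or has a position of at
most $v-(u_1-v_1)+G\leq v-G$. It needs at most progress $m$ to satisfy
(\ref{spacing}). By induction, it achieves this by time
$t+(m+E(v-G))\sigma=t'$.

Next assume $u_1\leq v$. If $u_1-u\leq G$, the condition held when the
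observation was made. Otherwise $v-u_1+1<m$. The observation precedes the
tick of $x$ to $u_1-1$, so $v_1$ was read at a time
$t_1\leq t+(v-u_1+1+E(v))\sigma$. From then on, $y$ needs progress
$u_1-u-G$. As $v_1<v$, it achieves this by time
\[ t_1+(u_1-u-G+E(v))\sigma\ \leq\ t+(m+1-G+2E(v))\sigma\ \leq\ t', \]
because $E(v)+2\leq G$. This proves $(*)$ for $m\leq v$.

Finally, let $m>v$. By time $t+(v+E(v))\sigma$, call $x$ has entered
level $j-1$ and has made progress $v+G_{j-1}$. If this is less than $m$,
the hypothesis for $j-1$ gives the remaining progress $m-v-G_{j-1}$
within a further time $(m-v)\sigma$.\qed
\end{proof}

The total progress of a call is at most $K+Z_J$, and
$G_J\leq Z_J\leq2r_{J-1}<2K$. By Lemma \ref{pace}, every call of
\B{spread} thus returns within time $O(K\tau)$. The same then holds for
the door of line 13. The wards awaited in line 15 were inside this door
when they asked for their gifts. We conclude that
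\begin{equation}\label{roundtime}
\mbox{every round of $A_D$ takes time $O(D\tau)$.}
\end{equation}
Consequently, line 12 takes time $O(D^2\tau)$. Line 11 takes time
$O(\tau\log(2p))$.

\subsection{The urgencies}\label{urgency}

We consider a single instance $A_D$. A round is \emph{good} if it halves
the urgency, and \emph{bad} if it doubles it.

\begin{lemma}\label{growth}
If a job starts round $k+1$, its urgency is at least
$\omega\,2^{k/2-4D}$.
\end{lemma}

\begin{proof}
Let $x$ be the job and let $q\in\V{nbh}(x)$. We count the jobs of $q$
that supply wards to the first $k$ rounds of $x$. At most one of them
started $A_D$ before the first round of $x$. By line 12, the $i$th of the
others has no round before $x$ has started round $1+8Di$. So there are at
most $1+k/(8D)$ such jobs.

A job executes \V{CS} in only one round, and this round is a ward of at
most one round of $x$. If $g$ of the first $k$ rounds are good, we
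therefore have $gD/2\leq D^2(1+k/(8D))$, that is, $g\leq2D+k/4$. The
urgency equals $\omega\,2^{k-2g}$.\qed
\end{proof}

No round waits for a round that has not been started. Every finite prefix
of an execution can therefore be \emph{completed}: we let the started
rounds end, and start no other rounds.

Two rounds are \emph{linked} if they are consecutive rounds of a job, or
one is a ward of the other, or they are rivals that execute the body of
the outer door at the same moment.

\begin{lemma}\label{budget}
In a completed prefix, let $\varphi\geq0$ be a function of the rounds
with $\varphi(x)\leq(1+\eta)\varphi(y)$ for all linked $x$ and $y$. Let
$T$ be the sum of $\varphi(x)U(x)$ over all rounds, and $T_0$ the sum
over the first rounds of jobs. Then $T\leq4T_0$.
\end{lemma}

\begin{proof}
The function $\varphi$ is a discount for both instances of \B{spread}.
We put $L=CDT/K\leq T/620$, and use that $1+\eta\leq1.1$.

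Call a round \emph{crowded} if, in \B{decide}, it sees at least $D$
rivals deciding. It then collides with at least $D$ rivals in the first
\B{spread}. By Lemma \ref{door}, every round has at most $D^2$ pairs in
the set $M_J$ of this instance. By (\ref{weights}), their total
discounted weight is at most $D^2T$. Theorem \ref{spread} gives
$D\sum_{x\ \mathrm{crowded}}\varphi(x)U(x)\leq2CD^2T/K$. The crowded
rounds thus contribute at most $2L$ to $T$.

Call a round \emph{failed} if it joins but does not execute \V{CS}. It
then collides with a member of its set \V{Out} in the second \B{spread}.
As a round $x$ gives away at most $U(x)$, the sum of $\varphi W$ over the
joined rounds is at most $3T$. These rounds have $|\V{Out}|<2D$, so the
total discounted weight in the second instance is at most $6DT$. Theorem
\ref{spread} gives
\begin{equation}\label{failed}
\sum_{y\ \mathrm{failed}}\varphi(y)W(y)\ \leq\ 12L.
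\end{equation}
As $U\leq W$, the failed rounds contribute at most $12L$ to $T$.

Any other bad round $x$ has declined after seeing at least $D$ joined
rivals. By Lemma \ref{door}, each of these came inside after $x$ had
called the outer door. Their requests for a gift were therefore answered
while $x$ was visible. It follows that $x$ has $D$ wards. All wards join,
and $x$ is bad, so more than $D/2$ of them have failed. Hence $U(x)$ is
at most twice the sum of the gifts of $x$ to failed rounds. By
(\ref{failed}), these rounds $x$ contribute at most $48L$ to $T$.

Altogether, the bad rounds contribute at most $62L\leq T/10$. Every round
that is not a first round has half the urgency of a good predecessor, or
twice the urgency of a bad one. Therefore
\[ T\ \leq\ T_0+(1+\eta)\Big(\frac T2+\frac32\cdot\frac T{10}\Big)
\ \leq\ T_0+\frac34\,T. \]
As $T$ is finite, the lemma follows.\qed
\end{proof}

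\subsection{End of the proof of Theorem \ref{main}}

We apply Lemma \ref{budget} with $\varphi=1$. Every job uses $A_D$ at
most once, so that $T_0\leq\sum_{p,s}(ps)^{-2}<3$. Hence no round has an
urgency above 12. By Lemma \ref{growth}, the $s$th job of process $p$ has
$O(D+\log(2ps))$ rounds. By (\ref{roundtime}), it completes $A_D$ in time
$O((D^2+D\log(2ps))\tau)$. For a mature job, this is $O(D^2\tau)$.

We next account for the waiting upon entering a class. Let $B_i$ be the
supremum of the time that a job spends as a mature job in the classes up
to $2^i$, with $B_{-1}=0$. Any job that enters class $2^i$ waits at most
$B_{i-1}+O(\tau)$ before it starts $A_{2^i}$. So we have
$B_i\leq2B_{i-1}+O(4^i\tau)$, which gives $B_i=O(4^i\tau)$. The time a
job spends in class $D$ is therefore
\begin{equation}\label{classtime}
O\big((D^2+D\log(2ps))\,\tau\big).
\end{equation}

Suppose that some job $x$ never enters \V{CS}. By (\ref{classtime}), it
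passes through infinitely many classes, and it becomes mature at some
moment $t$. A rival that enters a class after $t$ cannot reach the final
door in that class while $x$ is in a lower class. After $t$, therefore,
$x$ can only be refused because of a class that was entered before $t$.
There are only finitely many such classes. This contradiction proves
starvation freedom.

A job moves to class $2D$ only when a class of at least $2D$ is already
in use. Until $x$ enters \V{CS}, all classes are therefore bounded by the
highest starting class so far, which is at most $2\sqrt\delta$. Summing
(\ref{classtime}) over the powers of two $D\leq2\sqrt\delta$ gives the
first bound of the theorem. The second one follows from
$2\sqrt\delta\log(2ps)\leq\delta+\log^2(2ps)$.\qed

\subsection{Finitely many processes}\label{finite}

For Theorem \ref{mainfinite}, we take $\omega=1$ and omit the waiting for
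mature rivals. The sum $T_0$ is now unbounded. We compensate for this by
keeping the jobs of a process far apart in the graph of linked rounds.
For the instance $A_D$, where $D\leq2\sqrt n$, we put
\[ k=16D+4\lceil\log n\rceil+20,\qquad N=n(k+1),\qquad
\rho=\lceil\eta^{-1}\log(2N)\rceil. \]
Then $(1+\eta)^\rho\geq2N$. As $J^2=O(\log K)$, we have
$\rho=O(\log(2D)\log n)$.

The \emph{contacts} of a round are its predecessor and successor in its
job, its wards and sponsors, and the members of the set $S$ of its outer
door. They are known when the round ends. By Lemma \ref{door}, they
include all rounds linked to it.

A process declares its round \emph{$0$-settled} when the round has ended.
It declares the round \emph{$(i+1)$-settled} when it has learned that the
round and all its contacts are $i$-settled. It does so in the background,
up to $i=2\rho$, by queries that are answered when the condition holds.
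After that, it forgets the round and answers such queries at once. We add
one rule: a job starts $A_D$ only when all earlier rounds of its process
in $A_D$ are $2\rho$-settled. This rule only delays the start of a job,
so Theorem \ref{pmx} and all lemmas remain valid.

By (\ref{roundtime}), the contacts of a round end at most $O(D\tau)$
after the round itself. By induction, a round is $i$-settled within time
$O((i+1)D\tau)$ after its end. The rule therefore costs time
$O(\rho D\tau)$. Also by induction, when a round is $i$-settled, all
rounds within distance $i$ in the graph of links have ended. Rounds of
different jobs of one process thus have distance greater than $2\rho$.
Hence a ball of radius $\rho$ contains rounds of at most $n$ jobs.

We claim that no job has more than $k$ rounds. Otherwise, take the
shortest prefix in which some job starts a round $x$ with number $k+1$,
and complete it. Every ball of radius $\rho$ then contains at most $N$
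rounds. So the ball of radius $i\rho$ around $x$ contains at most $N^i$
rounds. We put $\varphi(y)=(1+\eta)^{-d}$ if $y$ has distance $d$ from
$x$, and $\varphi(y)=0$ if there is no path. As all first rounds have
urgency 1, we get
\[ T_0\ \leq\ \sum_{i\geq1}N^i\,(2N)^{-(i-1)}\ =\ 2N. \]
Lemma \ref{budget} gives $U(x)\leq8N$. On the other hand, Lemma
\ref{growth} and $k\geq40$ give
\[ U(x)\ \geq\ 2^{k/2-4D}\ \geq\ 32\,n\,2^{k/4}\ >\ 8N. \]
This contradiction proves the claim.

A job therefore spends time
$O((k+\rho)D\tau)=O((D^2+D\log(2D)\log n)\tau)$ in class $D$. Summing
over $D\leq2\sqrt\delta$ as before, we find the waiting time
\[ O\big((\delta+\sqrt\delta\,\log(2\delta)\log n)\,\tau\big). \]
Since $\log(2\delta)=O(\delta^{1/6})$ and
$\delta^{2/3}\log n\leq\delta+\log^3n$, this proves Theorem
\ref{mainfinite}.\qed

\section{Conclusions}

Once the neighbourhoods are at least polylogarithmically large, waiting
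time linear in their size can be achieved without randomization, clocks,
or a fixed conflict graph. The constants of our construction are
enormous, so the result is one about asymptotic complexity and not a
practical proposal. The inner protocol does not use a bound on the
degrees, and it may be of use for other asynchronous problems in which
participants arrive at arbitrary times.

Three questions remain open. Can the additive term be reduced to an
iterated logarithm? Can the global bound $\delta$ be replaced by the size
of the job's own neighbourhood? Can linear waiting time be combined,
deterministically, with the constant failure locality of \cite{ChS95}?

\end{document}
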